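\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\rdf}{\ensuremath{\rho df_\bot}}
\newcommand{\subc}{\mathsf{sc}}
\newcommand{\subp}{\mathsf{sp}}
\newcommand{\type}{\mathsf{type}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\range}{\mathsf{range}}
\newcommand{\botc}{\bot_{\mathsf c}}
\newcommand{\botp}{\bot_{\mathsf p}}
\newcommand{\uni}{\mathtt{uni}}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\DR}{\Delta_{\mathsf R}}
\newcommand{\DP}{\Delta_{\mathsf P}}
\newcommand{\DC}{\Delta_{\mathsf C}}
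\newcommand{\DL}{\Delta_{\mathsf L}}
\newcommand{\Gstr}{G^{\mathit{str}}}
\newcommand{\Gdef}{G^{\mathit{def}}}
\newcommand{\minent}{\models_{\min}}
\newcommand{\dt}[1]{\langle #1\rangle}
\newcommand{\up}[1]{{\uparrow_{#1}}}
\newcommand{\cl}[1]{\mathrel{\#_{#1}}}

\title{A Short Correctness Proof for Rational Closure\\ over Ground RDFS Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rational Closure is a standard method for reasoning with rules that admit exceptions. Casini and Straccia defined it for \rdf, a fragment of RDFS enriched with disjointness, and gave polynomial-time procedures for the resulting \emph{minimal entailment}.

We give a short, self-contained proof of their result for ground graphs. A single invariant of the inference rules links the calculus to the semantics, and the minimal model can then be written down as in Pearl's System~Z. All defeasible queries are covered. For strict queries, derivations must be allowed to use literals as predicates, and queries about disjointness need a side condition on their terms. We show that the original statement fails without this condition and determine exactly when the condition holds. Minimal entailment is thus decidable in polynomial time for all ground queries.
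\end{abstract}

\section{Introduction}

\emph{Rational Closure} (RC) \cite{LM92} lets an ontology state what usually holds while leaving room for exceptions. It has been studied at length for Description Logics, and Casini and Straccia \cite{CS} carried it over to the triple language RDFS.

\begin{example}[Running example]\label{ex:run}
Whales are mammals, orcas are whales, and nothing is both a land animal and a sea animal. Mammals are usually land animals, and whales are usually sea animals. Read strictly, these statements leave no room for whales. RC treats whales as exceptional mammals and concludes that orcas are usually sea animals. \qed
\end{example}

In \cite{CS} the conclusions of a graph are defined by a minimal ranking of interpretations. The main result there is that they can be computed by polynomially many classical tests, in which defeasible triples are simply read as strict ones. The difficulty is that a defeasible triple acts on an interpretation as a disjunction: either its subject is empty, or the inclusion holds. The language cannot express this disjunction. The proof in \cite{CS} passes through more than twenty auxiliary statements, with several inductions on proof trees and comparisons between truncated and shifted models.

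We prove the result, for ground graphs, from four short lemmas. The main points are these:
\begin{itemize}
\item the inference rules for classes and properties preserve the condition of being \emph{true or vacuous}, where a vacuous triple is one about an empty term. This one check disposes of the disjunction;
\item the minimal model is given by a formula, which settles its existence, its uniqueness and its agreement with the ranking procedure together;
\item the procedures for defeasible queries are correct without restriction;
\item the procedure for strict queries is correct once derivations may use literals as predicates, except on certain disjointness queries. There the statement in \cite{CS} is false (Example~\ref{ex:counter}), and we supply the exact correction, which keeps the running time polynomial.
\end{itemize}

No result is imported from elsewhere. Section~\ref{sec:graphs} presents the monotonic logic and two lemmas about it. Section~\ref{sec:def} adds defeasible triples and proves the main theorem. Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:concl} concludes. The appendix proves two side results, neither of which is used in the correctness proof.

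\section{\rdf\ Graphs}\label{sec:graphs}

The definitions in this section and the next are those of \cite{CS}, written so that classes and properties can be treated together. The few points of reading are noted where they arise.

\subsection{Syntax}

\emph{Terms} are URIs and (plain or typed) literals. The URIs in
\[
\rdf=\{\subc,\subp,\type,\dom,\range,\botc,\botp\}
\]
are \emph{reserved}. They stand for subclass, subproperty, membership, domain, range, and disjointness of classes and of properties. A \emph{triple} $(s,p,o)$ consists of three terms, of which the subject $s$ and the object $o$ are not reserved.\footnote{In \cite{CS} the predicate $p$ must be a URI. We allow any term, in the spirit of the generalised triples of \cite{tH05}. Otherwise, for a literal $\ell$, the graph $\{(p,\subp,\ell),(\ell,\dom,c),(x,p,y)\}$ would entail $(x,\type,c)$ without deriving it. The convention matters only when a literal is the object of an $\subp$-triple.} A \emph{graph} $H$ is a finite set of triples, and $\uni(H)$ is the set of its terms. There are no blank nodes, so all graphs are ground.

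Throughout, $*$ ranges over $\{\subc,\subp\}$ and $\circ$ over $\{\dom,\range\}$. The symbol $\bot_*$ is $\botc$ if $*=\subc$, and $\botp$ if $*=\subp$. Triples with predicate $\bot_*$ are \emph{disjointness triples}. Triples with predicate $*$, $\bot_*$ or $\circ$ are \emph{schema triples}.

The \emph{class positions} are both ends of an $\subc$- or $\botc$-triple and the object of a $\type$- or $\circ$-triple. The \emph{property positions} are the predicate of any triple, both ends of an $\subp$- or $\botp$-triple, and the subject of a $\circ$-triple.

\subsection{Semantics}

The following schemes serve both as semantic conditions and as inference rules. The last column gives their numbers in \cite{CS}.
\[
\begin{array}{lrcll}
\text{(Trans)} & (a,*,b),\ (b,*,c) &\Rightarrow& (a,*,c) & \text{2a, 3a}\\
\text{(Sym)} & (a,\bot_*,b) &\Rightarrow& (b,\bot_*,a) & \text{5a, 6a}\\
\text{(Down)} & (a,\bot_*,b),\ (c,*,a) &\Rightarrow& (c,\bot_*,b) & \text{5b, 6b}\\
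\text{(Exh)} & (a,\bot_*,a) &\Rightarrow& (a,\bot_*,b) & \text{5c, 6c}\\
\text{(Cross)} & (a,\circ,c),\ (b,\circ,d),\ (c,\botc,d) &\Rightarrow& (a,\botp,b) & \text{7a, 7b}\\[4pt]
\text{(Prop)} & (p,\subp,q),\ (x,p,y) &\Rightarrow& (x,q,y) & \text{2b}\\
\text{(Class)} & (c,\subc,d),\ (x,\type,c) &\Rightarrow& (x,\type,d) & \text{3b}\\
\text{(Dom)} & (p,\dom,c),\ (x,p,y) &\Rightarrow& (x,\type,c) & \text{4a}\\
\text{(Range)} & (p,\range,c),\ (x,p,y) &\Rightarrow& (y,\type,c) & \text{4b}
\end{array}
\]

\begin{definition}[Interpretation]\label{def:int}
An \emph{interpretation} $\I$ over a set of terms $V\supseteq\rdf$ consists of:
\begin{itemize}
\item finite, possibly empty, sets $\DR$ (resources), $\DP$ (properties), $\DC\subseteq\DR$ (classes) and $\DL\subseteq\DR$, the last containing the literals of $V$;
\item a denotation $t^\I\in\DR\cup\DP$ for each $t\in V$, where literals denote resources, plain literals denote themselves, and reserved words denote properties;
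\item a set of \emph{facts} $(x,p,y)\in\DR\times\DP\times\DR$.
\end{itemize}
With reserved words standing for their denotations, we require:\footnote{The facts encode the property extensions of \cite{CS}, and the $\type$-facts determine the class extensions. In \cite{CS}, conditions (i) and (ii) belong to the definition of satisfaction, so a structure that breaks them satisfies no triple. Admitting such structures changes nothing below, since Lemma~\ref{lem:sound} holds trivially for them.}
\begin{enumerate}
\item[(i)] in every fact, the elements in class positions lie in $\DC$ and those in property positions lie in $\DP$;
\item[(ii)] the facts are closed under the schemes above, where $b$ in (Exh) ranges over $\DC$ if $*=\subc$ and over $\DP$ if $*=\subp$.
\end{enumerate}
A triple $(s,p,o)$ is \emph{true} in $\I$, written $\I\Vdash(s,p,o)$, if $s,p,o\in V$ and $(s^\I,p^\I,o^\I)$ is a fact. We say that $\I$ \emph{satisfies}, or is a \emph{model} of, a graph if all its triples are true in $\I$.
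\end{definition}

A triple $(s,\botc,o)$ is \emph{well-sorted} in $\I$ if $s$ and $o$ denote classes, and $(s,\botp,o)$ is well-sorted if they denote properties. All other triples count as well-sorted. By (i), true triples are well-sorted.

\subsection{Deductive System}

We write $H\vdash\tau$ if $\tau$ can be obtained from $H$ by applying the schemes as rules, with the letters ranging over non-reserved terms. Inspection of the table gives three observations.
\begin{itemize}
\item Schema triples are derived only from schema triples, by the first five rules. Disjointness triples are used only to derive disjointness triples.
\item $H\vdash(p,*,q)$ iff $H$ contains a \emph{chain} $(t_0,*,t_1),\dots,(t_{m-1},*,t_m)$ with $m\ge1$, $t_0=p$ and $t_m=q$.
\item Every rule except (Exh) preserves truth in every interpretation.
\end{itemize}
Applying (Down), (Sym) and (Down) in turn gives a derived rule, which therefore also preserves truth:
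\[
\text{(Empty)}\qquad (a,*,b),\ (b,\bot_*,b)\ \Rightarrow\ (a,\bot_*,a).
\]

The next notion drives the whole proof.

\begin{definition}[Vacuous triple]
A term $t$ is \emph{$*$-empty} in $\I$ if $\I\Vdash(t,\bot_*,t)$. A triple $(s,*,o)$ is \emph{vacuous} in $\I$ if $s$ is $*$-empty. A triple $(s,\bot_*,o)$ is vacuous if $s$ or $o$ is $*$-empty. No other triple is vacuous.
\end{definition}

Note that $(t,\bot_*,t)$ is vacuous exactly when it is true.

\begin{lemma}\label{lem:sound}
Let $H\vdash\tau$ and let $\I$ be an interpretation.
\begin{enumerate}
\item If $\tau$ is a schema triple and every triple of $H$ is true or vacuous in $\I$, then $\tau$ is true or vacuous in $\I$.
\item If $\I$ satisfies $H$ and $\tau$ is well-sorted in $\I$, then $\tau$ is true in $\I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We use induction on the derivation. Take an instance of one of the first five rules whose premises are each true or vacuous, and whose conclusion is not vacuous. The rule is not (Exh), since its premise would make $a$ empty and its conclusion vacuous. So it suffices to show that no premise is vacuous.
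\begin{description}
\item[(Trans)] As $a$ is not empty, $(a,*,b)$ is not vacuous, hence true. By (Empty), $b$ is not empty.
\item[(Sym)] Neither $a$ nor $b$ is empty.
\item[(Down)] Neither $c$ nor $b$ is empty. So $(c,*,a)$ is true, and by (Empty), $a$ is not empty.
\item[(Cross)] The first two premises cannot be vacuous, so they are true. If $c$ were $\subc$-empty, (Cross) applied to $(a,\circ,c),(a,\circ,c),(c,\botc,c)$ would make $a$ $\subp$-empty. Likewise, if $d$ were $\subc$-empty, $b$ would be $\subp$-empty.
\end{description}
(2) If $\tau$ is not a disjointness triple, it has a derivation without (Exh), so it is true. Otherwise it is true or vacuous by (1). A vacuous, well-sorted disjointness triple is true, by the conditions (Exh) and (Sym) on facts.
\end{proof}

For completeness of the rules we use canonical models over common domains. Given a graph $K$, put $V=\DR=\uni(K)\cup\rdf$ and let $\DL$ be the set of literals in $V$. Let $\DC$ consist of the terms of $V$ that hold a class position in some triple derivable from $K$. Define $\DP$ likewise from property positions, and add the reserved words to it. Write $\M(K)$ for the set of all interpretations over $V$ with these four domains.

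\begin{lemma}\label{lem:can}
Let $H$ be a graph over $V$ whose triples are derivable from $K$. There is an $\I_H\in\M(K)$ in which the true triples are exactly the triples over $V$ derivable from $H$.
\end{lemma}

\begin{proof}
Let each term denote itself, and take those triples as facts. Since $\DP$ contains the reserved words, add also the facts $(a,\botp,e)$ and $(e,\botp,a)$ for each reserved $e$ and each $a\in V$ with $H\vdash(a,\botp,a)$. The added facts are not triples.

Condition (i) holds because whatever is derivable from $H$ is derivable from $K$. In (ii), an instance of a scheme whose letters are all non-reserved is an instance of a rule. A reserved letter can arise only in (Sym), (Exh) or (Down) for $\botp$. The first two hold by construction, and the third by (Empty).
\end{proof}

\begin{corollary}[Soundness \& Completeness]\label{cor:sc}
Let $\mathcal N$ be a set of models of $H$ that contains $\I_H$. A triple $\tau$ is true throughout $\mathcal N$ iff $H\vdash\tau$ and $\tau$ is well-sorted throughout $\mathcal N$.
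\end{corollary}

\begin{proof}
From left to right, use $\I_H$. From right to left, use Lemma~\ref{lem:sound}(2).
\end{proof}

\section{Defeasible \rdf}\label{sec:def}

\subsection{Syntax}

A \emph{defeasible triple} has the form $\delta=\dt{p,*,q}$, with $p,q$ not reserved, and says that the inclusion usually holds. We associate two ordinary, or \emph{strict}, triples with it:
\[
\delta^s=(p,*,q),\qquad \delta^\bot=(p,\bot_*,p).
\]
Both notations extend to sets. A \emph{defeasible graph} $G=\Gstr\cup\Gdef$ is the union of a graph and a finite set of defeasible triples. Its strict counterpart is $G^s=\Gstr\cup(\Gdef)^s$. We fix $G$ from now on.

\begin{example}[Running example cont.]
Example~\ref{ex:run} becomes
\begin{align*}
\Gstr&=\{(\mathit{whale},\subc,\mathit{mammal}),\ (\mathit{orca},\subc,\mathit{whale}),\ (\mathit{land},\botc,\mathit{sea})\},\\
\Gdef&=\{\dt{\mathit{mammal},\subc,\mathit{land}},\ \dt{\mathit{whale},\subc,\mathit{sea}}\}. \tag*{\qed}
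\end{align*}
\end{example}

\subsection{Semantics}

The members of $\M=\M(G^s)$ are called \emph{worlds}. A world $\I$ \emph{activates} $\delta$ if $\I\nVdash\delta^\bot$. It \emph{violates} $\delta$ if it activates $\delta$ and $\I\nVdash\delta^s$. Thus
\begin{equation}\label{eq:viol}
\I\text{ does not violate }\delta\quad\text{iff}\quad\delta^s\text{ is true or vacuous in }\I .
\end{equation}

\begin{definition}[Minimal entailment]
A \emph{ranking} is a map $r\colon\M\to\mathbb N\cup\{\infty\}$ whose finite values form a non-empty initial segment of $\mathbb N$. It satisfies a strict triple if that triple is true in all worlds of finite rank. It satisfies a defeasible triple $\delta$ if, among the worlds of finite rank that activate $\delta$, none of least rank violates $\delta$. It is a \emph{model} of $G$ if it satisfies every member of $G$.

Models are ordered pointwise. Lemma~\ref{lem:min} shows that there is exactly one minimal model. We write $G\minent\alpha$ if that model satisfies the strict or defeasible triple $\alpha$.
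\end{definition}

\subsection{Exceptionality}

For $E\subseteq\Gdef$, let $W(E)$ be the set of worlds that satisfy $\Gstr$ and violate no member of $E$. These worlds need not satisfy $E^s$. In the running example, a world in which $\mathit{mammal}$ is empty may falsify $(\mathit{mammal},\subc,\mathit{land})$. Even so, the strict reading of $E$ answers both questions that we have about $W(E)$.

\begin{lemma}\label{lem:exc}
Let $E\subseteq\Gdef$, let $H=\Gstr\cup E^s$, and let $\delta$ be any defeasible triple.
\begin{enumerate}
\item No world in $W(E)$ activates $\delta$ iff $H\vdash\delta^\bot$.
\item If $H\nvdash\delta^\bot$, then no world in $W(E)$ violates $\delta$ iff $H\vdash\delta^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:viol}, every triple of $H$ is true or vacuous in each world of $W(E)$. So Lemma~\ref{lem:sound}(1) gives both implications from right to left. Conversely, $\I_H$ belongs to $W(E)$. It activates $\delta$ if $H\nvdash\delta^\bot$, and it violates $\delta$ if moreover $H\nvdash\delta^s$.
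\end{proof}

\subsection{The Ranking Procedure}

The procedure $\mathtt{Ranking}$ of \cite{CS} computes
\[
D_0=\Gdef,\qquad H_i=\Gstr\cup D_i^s,\qquad D_{i+1}=\{\delta\in D_i\mid H_i\vdash\delta^\bot\}.
\]
The sets $D_i$ decrease. Let $n$ be least with $D_{n+1}=D_n$, and put $D_\infty=D_n$.\footnote{We read the stopping test in \cite{CS} as comparing the last two sets computed, so the fixed point occurs in the list $D_0,\dots,D_n$. Were it left out, the procedure below would accept every query whose subject first becomes non-empty at that stage.}

Put $W_i=W(D_i)$ and $W_{-1}=\emptyset$, so that $W_0\subseteq W_1\subseteq\dots\subseteq W_n=W_{n+1}=\cdots$. Define
\[
z(\I)=\min\{i\mid \I\in W_i\},\qquad\text{where }\min\emptyset=\infty .
\]
The following lemma is Pearl's argument for System~Z \cite{Pearl90}, applied to worlds.

\begin{lemma}\label{lem:min}
The map $z$ is a model of $G$, and $z\le r$ for every model $r$ of $G$. Hence $z$ is the unique minimal model.
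\end{lemma}

\begin{proof}
Since the graphs $H_i$ decrease, a triple $\delta\in\Gdef$ lies in $D_i$, for $i\geq1$, iff $H_{i-1}\vdash\delta^\bot$. So by Lemma~\ref{lem:exc}(1), for all $i\ge0$,
\begin{equation}\label{eq:D}
D_i=\{\delta\in\Gdef\mid\text{no world in }W_{i-1}\text{ activates }\delta\}.
\end{equation}

\emph{$z$ is a ranking.} The value $0$ is attained, at $\I_{H_0}$. For $0<i<n$ we have $D_{i+1}\ne D_i$, so $W_i\neq W_{i-1}$ by \eqref{eq:D}, and the value $i$ is attained. No finite value exceeds $n$.

\emph{$z$ is a model.} Worlds of finite rank satisfy $\Gstr$. Let $\I$ be a world of least rank that activates $\delta\in\Gdef$, with $z(\I)=i<\infty$. Then $\delta\in D_i$ by \eqref{eq:D}. As $\I\in W_i$, it does not violate $\delta$.

\emph{$z$ is least.} Let $r$ be a model. We show by induction on $i$ that $r(\I)\le i$ implies $\I\in W_i$. Such an $\I$ satisfies $\Gstr$. Suppose it activates some $\delta\in D_i$. Any world of smaller $r$-rank lies in $W_{i-1}$ by induction, and so does not activate $\delta$, by \eqref{eq:D}. Thus $\I$ has least $r$-rank among the worlds activating $\delta$. Since $r$ satisfies $\delta$, the world $\I$ does not violate it.
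\end{proof}

\subsection{Decision Procedures}

We can now recall the procedures of \cite[Section~3.5]{CS}. The first one merges $\mathtt{DefMinEntailmentC}$ and $\mathtt{DefMinEntailmentP}$.

\begin{description}
\item[$\mathtt{DefMinEntailment}(\delta)$, for $\delta=\dt{p,*,q}$.] Find the least $k\le n$ with $H_k\nvdash\delta^\bot$. If there is none, accept. Otherwise let $D^p$ be the set of triples in $D_k\setminus D_{k+1}$ with predicate $*$, and accept iff $\Gstr\cup(D^p)^s\vdash\delta^s$.
\item[$\mathtt{StrictMinEntailment}(\tau)$.] Let $G'=\Gstr\cup D_\infty^\bot$. Accept iff $G'\vdash\tau$.
\end{description}

\begin{theorem}[Main theorem]\label{thm:main}
Let $G$ be a ground defeasible graph.
\begin{enumerate}
\item For every defeasible triple $\delta$, we have $G\minent\delta$ iff $\mathtt{DefMinEntailment}$ accepts $\delta$.
\item For every strict triple $\tau$, we have $G\minent\tau$ iff $\mathtt{StrictMinEntailment}$ accepts $\tau$ and $\tau$ is well-sorted in every world satisfying $G'$. The last condition is automatic unless $\tau$ is a disjointness triple.
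\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:min}, the minimal model is $z$. Its worlds of finite rank are those in $W_n$.

(1) By Lemma~\ref{lem:exc}(1), $W_i$ contains a world activating $\delta$ iff $H_i\nvdash\delta^\bot$. So if $k$ does not exist, no world of finite rank activates $\delta$, and $z$ satisfies $\delta$. If $k$ exists, the activating worlds of least rank are exactly the activating worlds in $W_k$. By Lemma~\ref{lem:exc}(2), $z$ then satisfies $\delta$ iff $H_k\vdash\delta^s$.

It remains to see that $H_k\vdash\delta^s$ implies $\Gstr\cup(D^p)^s\vdash\delta^s$, the converse being trivial. Take a chain from $p$ to $q$ in $H_k$. If a link $(t,*,u)$ came from $D_{k+1}$, we would have $H_k\vdash(t,\bot_*,t)$. Applying (Empty) back along the chain would give $H_k\vdash\delta^\bot$, contrary to the choice of $k$. So the chain lies in $\Gstr\cup(D^p)^s$.

(2) A world satisfying $G'$ activates no member of $D_n$, so it lies in $W_n$. Conversely, $D_n=D_{n+1}$, so by \eqref{eq:D} a world in $W_n$ activates no member of $D_n$, and it satisfies $G'$. Thus $W_n$ is the set of worlds satisfying $G'$. Every triple of $G'$ is derivable from $H_n\subseteq G^s$, so $\I_{G'}$ is one of these worlds. Now apply Corollary~\ref{cor:sc}.
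\end{proof}

\begin{example}[Running example cont.]
The graph $H_0$ derives that $\mathit{whale}$ and $\mathit{orca}$ are empty, but not that $\mathit{mammal}$ is. Hence $D_1=\{\dt{\mathit{whale},\subc,\mathit{sea}}\}$ and $D_2=D_\infty=\emptyset$. For queries about orcas, $k=1$ and $D^p=D_1$. So $\dt{\mathit{orca},\subc,\mathit{sea}}$ is minimally entailed and $\dt{\mathit{orca},\subc,\mathit{land}}$ is not. \qed
\end{example}

Part (2) is stated in \cite{CS} without the condition on sorts. The condition cannot be dropped: the rule (Exh) ranges over all terms, whereas its semantic counterpart ranges only over classes or properties.

\begin{example}\label{ex:counter}
Let $G=\{(a,\botc,a),(x,p,y)\}$, where $a,x,p,y$ are distinct non-reserved URIs. Then $G'=G\vdash(a,\botc,x)$ and $\DC=\{a,x,p,y\}$. Let $x$ denote the resource $\type$, which is not a class, and let all other terms denote themselves. Take as facts $(\type,p,y)$, together with $(a,\botc,t)$ and $(t,\botc,a)$ for all $t\in\DC$. This is a world of rank $0$ in which $(a,\botc,x)$ is false. \qed
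\end{example}

The condition is easy to test. The proof is in the appendix.

\begin{proposition}\label{prop:sort}
Let $G'\vdash(s,\bot_*,o)$. This triple is well-sorted in every world satisfying $G'$ iff $s,o\in\uni(G^s)$ and, in case $*=\subc$, each of $s,o$ is a plain literal or holds a class position in $G'$.
\end{proposition}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses nothing about $\M$ except that it contains the canonical models $\I_H$. It therefore also applies if the worlds are restricted to those in which every term denotes itself. In that reading, a derivable triple over $V$ is always well-sorted, by the definition of the domains. For queries over $V$, the statement of \cite{CS} then needs no condition on sorts.
\end{remark}

\subsection{Computational Complexity}

\begin{corollary}\label{cor:poly}
Let $G$ be a ground defeasible graph and $d=|\Gdef|$. The sets $D_i$ are computed with at most $d(d+1)/2$ derivability tests, after which a ground query takes at most $d+2$ tests. All tests are on graphs with at most $|G|$ triples. Minimal entailment of ground queries is decidable in polynomial time.
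\end{corollary}

\begin{proof}
The counts follow from $|D_i|\le d-i$ for $i\le n$. In a derivation of $\tau$ from $H$, replace each non-reserved term that occurs in neither $H$ nor $\tau$ by the subject of $\tau$. The result is still a derivation. So only $O(|H|^3)$ triples matter, and saturating $H$ under the fixed set of rules takes polynomial time. Theorem~\ref{thm:main} and Proposition~\ref{prop:sort} complete the proof.
\end{proof}

For triples of the forms $\delta^\bot$ and $\delta^s$, derivability coincides with classical entailment, by Lemmas~\ref{lem:sound} and~\ref{lem:can}. These tests can thus be handed to any \rdf\ entailment oracle.

The explicit running times in \cite[Section~3.7]{CS} rest on a quadratic bound for a single test. They follow from the sharper bound below, proved in the appendix.

\begin{proposition}\label{prop:fast}
For a ground graph $H$ and a ground triple $\tau$, whether $H\vdash\tau$ can be decided in time $O(|H|\log|H|)$, counting a comparison of terms as one step.
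\end{proposition}

\section{Related Work}\label{sec:rel}

The closest work is \cite{CS}, to which the logic, the procedures and the theorem are due. We also take from it the rule (Empty), the propagation of emptiness along chains, and the canonical model, which goes back to Mu\~noz, P\'erez and Gutierrez \cite{MPG09}. The alternative ``true or empty'' appears in \cite{CS} for inclusions at rank $0$ of a ranked model, and is followed by separate inductions for class and property disjointness. Our contribution is to make it one invariant of all schema triples, in an arbitrary interpretation. Lemma~\ref{lem:exc} then applies to every $D_i$ at once, before any ranked model has been mentioned. This is why no truncation or shifting of models is needed. We are not aware of another proof of the theorem.

RC is due to Lehmann and Magidor \cite{LM92}. The formula for $z$ and the proof that it is least come from System~Z \cite{Pearl90,GP96}, and we claim no novelty for them. Related characterisations of RC by minimal models are given in \cite{BP98,GGOP15}.

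Tractable cases of RC are known for Horn conditionals \cite{EL00}, for $\mathcal{EL}_\bot$ \cite{CSM19} and for \emph{DL-Lite} \cite{CS26}. Those works rank valuations or individuals. Here whole interpretations are ranked, and a default becomes a disjunction of two triples, which is the point handled by Lemma~\ref{lem:sound}.

Finally, Proposition~\ref{prop:fast} extends the reachability method of \cite{MPG09} to disjointness. For derivability, it gives the bound asked about in \cite[Section~3.7]{CS}. The three cases in its proof parallel those for negative inclusions in \cite[Proposition~10]{CS26}.

\section{Brief Conclusions}\label{sec:concl}

\noindent\textbf{Contribution.} For ground graphs, the correctness of the RC procedures for \rdf\ follows from one invariant, one canonical model and Pearl's ranking argument. Strict disjointness queries need an additional test on sorts, which we have characterised exactly. Minimal entailment remains polynomial.

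\medskip
\noindent\textbf{Future Work.} We have not treated the extensions to inheritance networks and blank nodes that \cite{CS} builds on top of this theorem. It would also be useful to know which further constructs of RDFS or OWL preserve the invariant of Lemma~\ref{lem:sound}.

\appendix

\section{Proofs for Section~\ref{sec:def}}

\begin{proof}[Proof of Proposition~\ref{prop:sort}]
The world $\I=\I_{G'}$ satisfies $G'$, and terms outside $V$ have no denotation. So $s,o\in\uni(G^s)$ is necessary, and we assume it. We use two observations. First, a term that holds a class (property) position in $G'$ denotes a class (property) in every model of $G'$. Second, only (Exh) can give a non-reserved term a class (property) position when it holds none in the premises.

\emph{Case $*=\subp$.} If the derivation uses (Exh) for $\botp$, then $G^s$ derives some $(a,\botp,a)$, hence $(a,\botp,t)$ for every non-reserved $t$. So $\DP=V=\DR$, and every term of $V$ denotes a property. Otherwise $s$ and $o$ already hold property positions in $G'$. Either way the triple is well-sorted.

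\emph{Case $*=\subc$.} Since $G^s\vdash(s,\botc,o)$, both $s$ and $o$ lie in $\DC$. Plain literals denote themselves, so the stated condition is sufficient.

For necessity, suppose that $t\in\{s,o\}$ is not a plain literal and holds no class position in $G'$. Then $t$ holds a class position in $\I$ only in $\botc$-facts. Define $f\colon V\to V$ by $f(t)=\type$, by $f(\type)=t$ if $t\in\DP$, and as the identity elsewhere. Let $\J$ have $f$ as its denotation map. Its facts are the $\botc$-facts of $\I$, unchanged, and the images under $f$ of all other facts of $\I$.

The map $f$ permutes $\DP$ and fixes every element that holds a class position in those other facts. This gives condition (i). It also gives (ii), since a letter repeated among the premises of a scheme always stands in a class or property position. So $\J$ is a world. It satisfies $G'$, whose $\botc$-triples do not mention $t$. But $t^\J=\type\notin\DC$.
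\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
For a set $A$ of terms, let $\up{*}A$ be the set of terms reachable from $A$ along zero or more $*$-triples of $H$. Let $\circ(A)$ be the set of objects of the $\circ$-triples of $H$ with subject in $A$. After the terms have been sorted and numbered, each of these operations takes linear time. We express each test by a bounded number of them and of scans of $H$.

A $\circ$-triple is derivable iff it is in $H$, and a $*$-triple is derivable iff there is a chain. For non-reserved $p$, rule (Prop) shows that
\[
H\vdash(s,p,o)\quad\text{iff}\quad p\in\up{\subp}\{p'\mid(s,p',o)\in H\}.
\]
Let $A=\{c'\mid(s,\type,c')\in H\}$. Let $B$ and $C$ be the sets of predicates of the triples of $H$ with subject $s$ and with object $s$, respectively. The last three rules then give
\[
H\vdash(s,\type,c)\quad\text{iff}\quad c\in\up{\subc}\bigl(A\cup\dom(\up{\subp}B)\cup\range(\up{\subp}C)\bigr).
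\]

For disjointness, say that two sets $X,Y$ \emph{$*$-clash} if some $\bot_*$-triple of $H$ has one end in $\up{*}X$ and the other in $\up{*}Y$. Write $s\cl{\subc}o$ if $\{s\}$ and $\{o\}$ $\subc$-clash. Write $s\cl{\subp}o$ if $\{s\}$ and $\{o\}$ $\subp$-clash, or if $\circ(\up{\subp}\{s\})$ and $\circ(\up{\subp}\{o\})$ $\subc$-clash for some $\circ$. We claim that
\[
H\vdash(s,\bot_*,o)\quad\text{iff}\quad s\cl{*}o\ \text{ or }\ s\cl{*}s\ \text{ or }\ o\cl{*}o .
\]
A relation $u\cl{*}v$ yields a derivation of $(u,\bot_*,v)$ by (Down), (Sym) and (Cross). Together with (Exh) and (Sym), this proves the implication from right to left.

Conversely, the right-hand side holds for the disjointness triples of $H$, and (Sym) and (Exh) clearly preserve it. So does (Down), since $H\vdash(c,*,a)$ implies $\up{*}\{a\}\subseteq\up{*}\{c\}$. So does (Cross): if $(a,\circ,c)$ and $(b,\circ,d)$ are in $H$, then $c\cl{\subc}d$, $c\cl{\subc}c$ and $d\cl{\subc}d$ imply $a\cl{\subp}b$, $a\cl{\subp}a$ and $b\cl{\subp}b$, respectively.
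\end{proof}

\end{document}
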